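# Local Uniformity for Random Colorings of Graphs of Any Girth

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many colors are missing from the neighborhood of a vertex in a random proper $k$-coloring? We give an answer that needs no girth assumption.

Let $G$ have $n$ vertices and maximum degree $\Delta$. Tune the fugacities $\lambda_v$ of the hard-core model on $G$ so that every vertex is occupied with probability $1/k$. If $k\ge(1+\epsilon)\Delta$ and $k\to\infty$, then all but an expected $o(n)$ vertices $v$ miss $(1+o(1))/\lambda_v$ colors. The same holds for triangle-free graphs with $\Delta\le(1/3-\epsilon)k\ln k$.

For large $k\ge(1+\epsilon)\Delta$, Glauber dynamics reaches these values in $O(n)$ steps from any start, to any fixed accuracy and outside a small expected fraction of the vertices. If $k\ge(2+\epsilon)\Delta$, or if $G$ is triangle-free and $k\ge1.764\Delta$, it does so at each given vertex with probability $1-e^{-\Omega(k)}$.

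We also prove that the number of $k$-colorings is $\exp(kH-n+o(n))$ as $k\to\infty$, where $H$ is the entropy of the tuned hard-core model. This holds for all graphs with $k\ge(1+\epsilon)\Delta$, and for all triangle-free graphs with $\Delta\le(1-\epsilon)k\ln k$.

**Keywords:** graph coloring, local uniformity, burn-in, hard-core model, entropy.

## 1. INTRODUCTION

The heat-bath Glauber dynamics on $k$-colorings repeatedly picks a uniformly random vertex and gives it a uniformly random *available* color, that is, one not used by any neighbor. The number of available colors controls how quickly disagreements spread. Dyer and Frieze [7] showed that on graphs of large girth and degree, a burn-in period raises this number from its worst-case value $k-\Delta$ to about $ke^{-\Delta/k}$. Such "local uniformity" properties were developed by Molloy [18], by Hayes [12, 13], and recently by Jain, Mizgerd and Vigoda [16]. These burn-in results all assume girth at least five.

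Short cycles change the answer. Hayes [12, Section 4.1] lists three cases for a uniformly random coloring. A vertex whose neighbors are colored independently has about $ke^{-\Delta/k}$ available colors. In $K_{\Delta+1}$ it has $k-\Delta$. In $K_{\Delta,\Delta}$ it has about $x$, where
$$x(2-e^{-\Delta/x})=k. \tag{1}$$
He shows that the first value is an approximate lower bound on triangle-free graphs of large degree, and conjectures that the dynamics attains this bound in $O(n)$ steps.

We ask for the general rule behind the three values. *Given an arbitrary graph, how many colors are available at its vertices?*

Recent progress on mixing shows that the question is well posed. For large $\Delta$ and $k\ge(1+\epsilon)\Delta$, Boban et al. [3] prove $O(n\log n)$ mixing on all graphs. They also show that the number of available colors has variance $O(\Delta)$. To our knowledge, its mean has not been determined.

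### Main Contributions

Throughout, $G=(V,E)$ has $n$ vertices and maximum degree $\Delta$, and $k\ge3$. Write $\Gamma(v)$ for the neighborhood of $v$, $d(v)$ for its degree, and $P(G,k)$ for the number of proper $k$-colorings. For $f:V\to[k]$, let $A(f,v)=k-|f(\Gamma(v))|$.

The *hard-core model* with fugacities $\lambda_v>0$ gives each independent set $I$ probability $\mu(I)=Z^{-1}\prod_{v\in I}\lambda_v$. Call it *balanced* if $\mu(v\in I)=1/k$ for every $v$. For the balanced model, define
$$a_v:=k\,\mu(I\cap\Gamma(v)=\emptyset)=1+1/\lambda_v,\qquad a:=\min_v a_v .$$
We work in two regimes.

**(R1)** $G$ is arbitrary and $k\ge\Delta+2$.

**(R2)** $G$ is triangle-free, $\Delta\le(1-\epsilon)k\ln k$ for some $\epsilon\in(0,1)$, and $k$ is sufficiently large in terms of $\epsilon$.

In both, there is a unique balanced model. It has $a\ge k-\Delta$ in (R1) and $a\ge k^\epsilon/2$ in (R2) (Lemma 6). Our answer to the question is $a_v$. To count the vertices where this answer is inaccurate, put
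$$B_\delta(f):=\#\{v:\ |A(f,v)-a_v|>\delta a_v\},\qquad 0<\delta\le1 .$$

**THEOREM 1.** *Assume (R1) or (R2), and let $K=\max\{1,(\Delta+1)/a\}$. A uniformly random proper $k$-coloring $f$ satisfies*
$$\mathrm E\exp\left(\frac{\delta^3B_\delta(f)}{64K}\right)\le\exp\left(\frac{4n\ln k}{\sqrt a}\right).$$
*In particular, $\mathrm E\,B_\delta(f)\le256K\delta^{-3}n\ln k/\sqrt a$.*

The expected fraction of exceptional vertices therefore tends to zero as $k\to\infty$, uniformly over all graphs with $k-\Delta\ge k^{2/3+\epsilon}$. The same is true over all triangle-free graphs with $\Delta\le(1/3-\epsilon)k\ln k$. The second range includes parameters for which approximate counting is NP-hard [10].

Theorem 1 comes from an asymptotic formula for the number of colorings.

**THEOREM 2.** *Assume (R1) or (R2), and let $H(\mu)$ be the entropy of the balanced model. Then*
$$-\frac{3n\ln k}{\sqrt a}\ \le\ \ln P(G,k)-\bigl(kH(\mu)-n\bigr)\ \le\ \frac na .$$
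*Moreover, each color class of a uniformly random proper coloring has relative entropy at most $20(n/k)\ln k/\sqrt a$ with respect to $\mu$.*

The error is $o(n)$ throughout (R2), and in (R1) once $k-\Delta\gg\ln^2k$. For triangle-free graphs, Bernshteyn, Brazelton, Cao and Kang [1] and Hurley and Pirot [15] proved lower bounds on $P(G,k)$ that are nearly attained by random regular graphs. Theorem 2 gives matching upper and lower bounds for each individual graph.

Now let $f_0,f_1,\dots$ be Glauber dynamics, started from any map $f_0:V\to[k]$.

**THEOREM 3.** *For every $\epsilon>0$ there is $C$ such that, if $k\ge\max\{(1+\epsilon)\Delta,\Delta+2\}$, then for all $t\ge0$ and $0<\delta\le1$,*
$$\mathrm E\,B_\delta(f_t)\le C\delta^{-3}n\left(e^{-t/(Cn)}+\frac{\ln k}{\sqrt k}\right).$$

With more available colors, no exceptional set is needed.

**THEOREM 4.** *For all $\epsilon,\delta>0$ there is $C$ such that, if $k\ge\max\{C,\Delta+2\}$ and $a\ge(1+\epsilon)\Delta$, then for every vertex $v$ and every $t\ge Cn$,*
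$$\Pr\bigl(|A(f_t,v)-a_v|>\delta a_v\bigr)\le e^{-k/C}.$$

The condition on $a$ holds for all graphs with $k\ge(2+\epsilon)\Delta$. Let $\alpha^*=1.763\ldots$ solve $\alpha e^{-1/\alpha}=1$. By Lemma 6, the condition also holds, with a smaller $\epsilon$, for triangle-free graphs with large $k\ge(\alpha^*+\epsilon)\Delta$. A union bound then gives a two-sided form of Hayes's conjecture in that range, when $k$ is at least a large multiple of $\log n$.

For $(1+\epsilon)\Delta\le k\le\alpha^*\Delta$, we obtain the conjecture only outside a small fraction of the vertices. We do not know whether the exceptional vertices can be removed there.

### Overview

Sample $k$ independent sets, independently, from the balanced model. Conditioned on partitioning $V$, they form a uniformly random coloring. Theorem 2 says that the conditioning event has probability about $e^{-n}$.

To see why, expose the vertices one at a time. The number of sets covering the next vertex is nearly Poisson, with some conditional mean $m$. It equals one with probability about $me^{-m}\le1/e$, which gives the upper bound.

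For the lower bound, we couple the $k$ samples so that almost every vertex is covered exactly once, while each sample keeps its exact distribution. Sums over the samples then have at most twice the variance they would have under independence, and this keeps $m$ close to $1$. No decay of correlations is needed.

Since the two bounds match, a typical coloring must have $m\approx1$ at most vertices. For a vertex exposed after almost all its neighbors, $m\approx A(f,v)/a_v$. This gives Theorem 1.

The closest earlier link between colorings and the hard-core model is Yang's "hidden hard-core model" [21], which describes a color class conditionally on an auxiliary coloring. Boban et al. [3] refine it to a conditional model with fugacities $1/(\mathrm E A(f,v)-1)$. There the mean number of available colors is an input. Here we recover it from a model defined without reference to colorings.

Several other ideas are borrowed. Kahn [17] used hard-core distributions with prescribed marginals to color edges. Theorem 2 resembles the Cuckler–Kahn entropy formula for perfect matchings [4], and $e^{kH(\mu)}=\min_\lambda Z(\lambda)^k/\prod_v\lambda_v$ is a capacity in the sense of Gurvits [11]. Random exposure orders appear in [19, 8]. Martingale control of a sum of conditional probabilities is used for online matching in [2]. Theorem 4 adapts Hayes and Vigoda's coupling with the stationary distribution [14], with our coupled samples in place of the stationary chain.

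### Organization of the Paper

Section 2 states the main lemmas, and Section 3 deduces Theorems 1 and 2. Section 4 analyzes the coupling, and Section 5 proves the remaining lemmas. Section 6 proves Theorems 3 and 4. Section 7 returns to the three examples and shows that each is extremal.

## 2. MAIN TECHNICAL LEMMAS

We assume (R1) or (R2) from now on.

**NOTATION 5.** Let $\pi$ be the uniform distribution on proper $k$-colorings. Entropy $H$, binary entropy $h$ and relative entropy $D(\cdot\|\cdot)$ use natural logarithms. Put $\varphi(m)=m-1-\ln m\ge0$.

For any hard-core model, let $\theta_v=\lambda_v/(1+\lambda_v)$ and $\theta=\max_v\theta_v$. Then
$$\mu(v\in I\mid I\setminus\{v\})=\theta_v\,\mathbf 1[I\cap\Gamma(v)=\emptyset]. \tag{2}$$
Except in Section 5.1, $\mu$ is the balanced model, so that $\theta_v=1/a_v$ and $\theta=1/a$.

**LEMMA 6.** *The balanced model exists and is unique. It has $a\ge k-\Delta$ in (R1) and $a\ge k^\epsilon/2$ in (R2), so $1/k\le\theta\le1/2$. If $G$ is triangle-free, then*
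$$a_v\ge k\exp\left(-\frac{d(v)}{k(1-\theta)}\right).$$
*In both regimes, $P(G-U,k)\le P(G,k)$ for every $U\subseteq V$.*

The proof is in Section 5.1.

**DEFINITION 7.** Fix an ordering of $V$. Let $V_{<v}$ be the set of vertices before $v$, and let $j_v$ be the number of neighbors after $v$. For independent sets $I_1,\dots,I_k$, put
$$q_{v,c}:=\mu\bigl(v\in I\mid I\cap V_{<v}=I_c\cap V_{<v}\bigr),\qquad m_v:=\sum_cq_{v,c}.$$
By (2), $q_{v,c}\le\theta_v$. For a proper coloring $f$, take $I_c=f^{-1}(c)$ and put $\nu(f):=\prod_v(q_{v,f(v)}/m_v)$.

The next two lemmas are proved in Sections 5.2 and 5.3.

**LEMMA 8.** *For every ordering, $\sum_f\nu(f)\le1$, and every proper coloring $f$ satisfies*
$$\exp\Bigl(\sum_v\varphi(m_v)\Bigr)\le\nu(f)\exp\bigl(kH(\mu)-n+\theta n\bigr).$$

**LEMMA 9.** *For every ordering, proper coloring $f$ and vertex $v$,*
$$(1-\theta j_v)\frac{A(f,v)}{a_v}\le m_v\le\frac{A(f,v)}{a_v}+\theta j_v .$$

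We now define the coupling.

**DEFINITION 10.** Let $q_1,\dots,q_k\in[0,1/2]$ have sum $m$. Put
$$u_c=\frac{q_c}{\max\{1,m\}},\qquad \rho_c=\frac{q_c-u_c}{1-u_c}.$$
To *round* $q$, first choose a *leader* $J\in[k]\cup\{*\}$ with $\Pr(J=c)=u_c$. If $J\ne*$, set $b_J=1$. For each $c\ne J$, independently, let $b_c$ be $1$ with probability $\rho_c$ and $0$ otherwise. Then
$$\mathrm E\,b_c=q_c,\qquad \Pr(J=*)=(1-m)_+,\qquad \mathrm E\sum_{c\ne J}b_c=(m-1)_+ . \tag{3}$$

A *bit process* is a random initial state, from a finite set, followed by finitely many random bits. Each bit must equal $1$ with conditional probability at most $1/2$ given the past. Its *rounded product* consists of $k$ copies with independent initial states. At each step, copy $c$ computes the conditional probability $q_c$ of its next bit from its own history, and the $k$ new bits are obtained by rounding $q$.

**LEMMA 11.** *Each copy in a rounded product has the law of the original process. If $F$ is a real function of the process, and $F_c$ is its value on copy $c$, then*
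$$\operatorname{Var}\Bigl(\sum_cF_c\Bigr)\le2k\operatorname{Var}F .$$

**LEMMA 12.** $\ln P(G,k)\ge kH(\mu)-n-3n\sqrt\theta\ln k$.

Both are proved in Section 4.

## 3. PROOF OF THEOREMS 1 AND 2

Let $\eta=4\sqrt\theta\ln k$. Since $\theta\le\sqrt\theta\ln k$, Lemmas 8 and 12 give, for every ordering and every proper $f$,
$$\pi(f)\exp\Bigl(\sum_v\varphi(m_v)\Bigr)\le\nu(f)\,e^{\eta n}. \tag{4}$$

**PROOF OF THEOREM 1.** Fix $f$, and let $v$ be counted by $B_\delta(f)$. If $\theta j_v\le\delta/4$, then Lemma 9 gives $|m_v-1|\ge\delta/2$, and so $\varphi(m_v)\ge\delta^2/16$.

In a uniformly random ordering, $j_v$ is uniform on $\{0,\dots,d(v)\}$. Hence $\theta j_v\le\delta/4$ with probability at least
$$\min\left\{1,\frac{\delta a}{4(\Delta+1)}\right\}\ge\frac{\delta}{4K}.$$
The average of $\sum_v\varphi(m_v)$ over orderings is therefore at least $\delta^3B_\delta(f)/(64K)$.

Summing (4) over $f$ shows that $\mathrm E_\pi\exp(\sum_v\varphi(m_v))\le e^{\eta n}$ for each ordering. Average over orderings and apply Jensen's inequality. A second application gives the bound on $\mathrm E B_\delta$. ∎

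**PROOF OF THEOREM 2.** The upper bound follows by summing Lemma 8 over $f$, since $\varphi\ge0$. The lower bound is Lemma 12.

For the last assertion, fix an ordering. Let $p_{v,c}$ be the $\pi$-probability that $f(v)=c$ given the earlier colors, and put $\psi(p,q)=p\ln(p/q)-p+q$. Take logarithms in (4) and average over $\pi$. This gives
$$\eta n\ge\sum_v\mathrm E\Bigl[\sum_cp_{v,c}\ln\frac{p_{v,c}m_v}{q_{v,c}}+\varphi(m_v)\Bigr]=\sum_{v,c}\mathrm E\,\psi(p_{v,c},q_{v,c}).$$

The relative entropy between bits with means $p$ and $q$ is $\psi(p,q)+\psi(1-p,1-q)$. For $q\le1/2$ this is at most $5\psi(p,q)$, because
$$\psi(p,q)\ge\frac{(p-q)^2}2,\qquad \psi(1-p,1-q)\le\frac{(p-q)^2}{1-q}.$$

Now $q_{v,c}$ depends only on the earlier part of class $c$. By the chain rule and convexity, the relative entropy of that class with respect to $\mu$ is at most $5\sum_v\mathrm E\,\psi(p_{v,c},q_{v,c})$. By symmetry among the colors, this is at most $5\eta n/k$. ∎

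## 4. COUPLING THE COLOR CLASSES

### 4.1 Proof of Lemma 11

First consider a single rounding, and let $y_1,\dots,y_k$ be real. Given $J$, the sum $\sum_cy_cb_c$ has variance $\sum_{c\ne J}\rho_c(1-\rho_c)y_c^2$. Its conditional mean is $\sum_c\rho_cy_c+(1-\rho_J)y_J$, where the last term is zero if $J=*$. By the law of total variance,
$$\operatorname{Var}\Bigl(\sum_cy_cb_c\Bigr)\le\sum_c\bigl((1-u_c)\rho_c+u_c\bigr)y_c^2=\sum_cq_cy_c^2\le2\sum_c\operatorname{Var}(y_cb_c). \tag{5}$$

By (3), the next bit of copy $c$ has the correct conditional probability even given the history of all the copies. So each copy has the original law.

Let $M^c_t$ be the conditional expectation of $F$ in the original process, given its initial state and first $t$ bits, evaluated on copy $c$. By the same observation, $M^c$ is a martingale for the joint history. Its increment has the form $(b_c-q_c)y_c$, with $y_c$ determined by the past.

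Thus (5) applies at each step: the conditional variance of the increment of $\sum_cM^c$ is at most twice the sum of the individual conditional variances. The initial values $M^c_0$ are independent. Adding over the steps, by orthogonality of martingale increments, proves the lemma. ∎

### 4.2 Proof of Lemma 12

Revealing a sample from $\mu$ in a fixed vertex order is a bit process with a trivial initial state. Its rounded product yields sets $I_1,\dots,I_k$, each with law $\mu$, and leaders $\mathbf J=(J_v)_{v\in V}$. The vector rounded at $v$ is $(q_{v,c})_c$.

Each $q_{v,c}$ is the same function of copy $c$. It has mean $1/k$ and lies in $[0,\theta]$, so its variance is at most $\theta/k$. Lemma 11 gives $\mathrm E\,m_v=1$ and $\operatorname{Var}m_v\le2\theta$. Therefore
$$\mathrm E(m_v-1)_+=\mathrm E(1-m_v)_+\le\beta:=\sqrt{\theta/2}\le1/2. \tag{6}$$

We estimate $H(\mathbf J)$ in two ways. Let $U=\{v:J_v=*\}$. If $J_v=c$ then $v\in I_c$, so $\mathbf J$ properly colors $G-U$. By (3) and (6), each vertex lies in $U$ with probability at most $\beta$. Lemma 6 now gives
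$$H(\mathbf J)\le H(U)+\max_{U'\subseteq V}\ln P(G-U',k)\le nh(\beta)+\ln P(G,k). \tag{7}$$

For the other direction, put $S_v=\sum_cq_{v,c}\ln(1/q_{v,c})$. Apply the chain rule to each $I_c$ and use $h(q)\le q\ln(1/q)+q$. This gives
$$kH(\mu)=\sum_{v,c}\mathrm E\,h(q_{v,c})\le\sum_v\mathrm E\,S_v+n .$$
Given all earlier leaders and bits, $J_v$ has entropy at least $S_v/\max\{1,m_v\}$. If $m_v>1$, concavity gives $S_v\le m_v\ln(k/m_v)\le m_v\ln k$. So in every case this entropy is at least $S_v-(m_v-1)_+\ln k$. Since conditioning reduces entropy,
$$H(\mathbf J)\ge\sum_v\mathrm E\,S_v-n\beta\ln k\ge kH(\mu)-n-n\beta\ln k. \tag{8}$$

Finally, $\beta\ge(2k)^{-1/2}$ and $k\ge3$, so $h(\beta)\le\beta\ln(e/\beta)\le2\beta\ln k$. Combining (7) and (8) proves the lemma. ∎

## 5. TECHNICAL LEMMAS

### 5.1 Proof of Lemma 6

We use a standard fact about minimal exponential families [20, Chapter 3]. The map from $(\ln\lambda_v)_v$ to the vector of marginals is a homeomorphism from $\mathbb R^V$ onto the interior of the independent set polytope. This gives uniqueness. It also shows that a model with all marginals equal to $t$ exists precisely for $t$ in some interval $(0,t^*)$, and varies continuously with $t$.

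Consider such a model with $t\le1/k$. By (2), $\theta_v=t/\mu(I\cap\Gamma(v)=\emptyset)$. Whenever $\Delta t<1$, the union bound gives
$$\theta\le\frac{t}{1-\Delta t}. \tag{9}$$
In (R1) this is at most $1/(k-\Delta)\le1/2$.

For triangle-free $G$ we argue as in [6]. Condition on $I\setminus\Gamma(v)$, and let $W$ be the set of vertices in $\Gamma(v)$ with no neighbor in that set. The vertices $w\in W$ are then occupied independently, with probabilities $\theta_w$. In particular $\mathrm E\sum_{w\in W}\theta_w=d(v)t$. By Jensen's inequality,
$$\mu(I\cap\Gamma(v)=\emptyset)=\mathrm E\prod_{w\in W}(1-\theta_w)\ge\exp\left(-\frac{d(v)t}{1-\theta}\right). \tag{10}$$
In (R2) it follows that $\theta\le k^{-1+(1-\epsilon)/(1-\theta)}$. For large $k$, this inequality rules out $\theta=2k^{-\epsilon}$. By (9), $\theta\to0$ as $t\to0$. Continuity therefore forces $\theta<2k^{-\epsilon}\le1/2$.

In both regimes, then, $t\le\theta_v\le1/2$ for all $v$. If $t^*\le1/k$, the log-fugacities would stay bounded as $t\uparrow t^*$. A limit point would have all marginals equal to $t^*$, a contradiction. Hence $t^*>1/k$, and taking $t=1/k$ gives the claims about the balanced model.

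It remains to compare $P(G-U,k)$ with $P(G,k)$. In (R1), every proper coloring of $G-U$ extends greedily. For (R2) we use a theorem of Hurley and Pirot [15, Theorem 1.1]. If $\Delta'$ is large in terms of $\epsilon$ and $\Delta'\le(1-\epsilon)k\ln k$, then
$$P(G',k)\ge(\Delta')^{\epsilon/2}P(G'-v,k)$$
for every triangle-free $G'$ of maximum degree at most $\Delta'$ and every vertex $v$. Take $\Delta'=\lfloor(1-\epsilon)k\ln k\rfloor$ and delete the vertices of $U$ one at a time. ∎

### 5.2 Proof of Lemma 8

Color the vertices in order, giving $v$ color $c$ with probability $q_{v,c}/m_v$, and stop if $m_v=0$. This procedure outputs a proper coloring $f$ with probability $\nu(f)$. Hence $\sum_f\nu(f)\le1$.

Balance gives $H(\mu)=\ln Z-\frac1k\sum_v\ln\lambda_v$. The classes of a proper coloring partition $V$, so
$$e^{-kH(\mu)}=Z^{-k}\prod_v\lambda_v=\prod_c\mu(I_c)=\prod_v\Bigl(q_{v,f(v)}\prod_{c\ne f(v)}(1-q_{v,c})\Bigr).$$
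The factor at $v$ is at most
$$q_{v,f(v)}\,e^{\theta-m_v}=\frac{q_{v,f(v)}}{m_v}\,e^{\theta-1-\varphi(m_v)}.$$
Multiply over $v$ and rearrange. ∎

### 5.3 Proof of Lemma 9

By (2), $a_vq_{v,c}$ is the probability that $I$ misses $\Gamma(v)$, given $I\cap V_{<v}=I_c\cap V_{<v}$.

This probability is zero if $c$ appears on an earlier neighbor of $v$. At most $A(f,v)+j_v$ colors do not appear on one, which gives the upper bound.

If $c$ is available at $v$, only the $j_v$ later neighbors can lie in $I$. Each does so with conditional probability at most $\theta$. Hence $a_vq_{v,c}\ge1-\theta j_v$, which gives the lower bound. ∎

## 6. BURN-IN IN LINEAR TIME

In both theorems $k\ge(1+\epsilon)\Delta$; in Theorem 4 this follows from $k\ge a$. Put $r=1+1/\epsilon$ and $s=k-\Delta$, so that $a\ge s\ge k/r$ and $K\le r$. Let $\sigma(t)$ be the vertex selected at time $t$.

### 6.1 Proof of Theorem 3

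We use approximate tensorization of entropy for list colorings, proved by Boban et al. [3, Theorem 8.2 and Section 8.3]. It is needed only in this subsection.

**THEOREM 13 (Boban et al.).** *For every $r\ge1$ there are $s_0$ and $C_0$ with the following property. Suppose lists $L(v)\subseteq[k]$ satisfy $|L(v)|-d(v)\ge\max\{s_0,k/r\}$ for all $v$. Let $\pi'$ be uniform on the proper list colorings, and let $P_v$ be the heat-bath update at $v$. Then every distribution $\omega$ on these colorings satisfies*
$$D(\omega\|\pi')\le C_0\sum_v\bigl(D(\omega\|\pi')-D(\omega P_v\|\pi')\bigr).$$

We may take $C_0\ge2$. We may also assume $s\ge s_0$, since otherwise $k$ is bounded and Theorem 3 holds by enlarging $C$.

A point mass has relative entropy of order $n\ln k$, so a direct application would need order $n\ln\ln k$ steps. We avoid this by treating vertices that have never been selected as a boundary condition.

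For $U\subseteq V$, let $\Omega_U$ be the set of maps $V\to[k]$ that agree with $f_0$ on $U$ and whose monochromatic edges all lie inside $U$. These are the list colorings of an instance on $G-U$ to which Theorem 13 applies. Let $U_t$ be the set of vertices not selected by time $t$. Then $f_t\in\Omega_{U_t}$.

For a distribution $\omega$ on $\Omega_U$, call $\ln|\Omega_U|-H(\omega)$ its *deficit*. This is its relative entropy with respect to the uniform distribution on $\Omega_U$.

**LEMMA 14.** *Updating a vertex $v\in U$ turns $\omega$ into a distribution on $\Omega_{U\setminus\{v\}}$ whose deficit is larger by at most $3r$.*

**PROOF.** Let $N$ be the number of proper colorings of $G-U$ that are compatible with $f_0$ on $U\setminus\{v\}$. Then $|\Omega_{U\setminus\{v\}}|\le kN$.

In a uniformly random one of these colorings, each vertex takes the color $f_0(v)$ with probability at most $1/s$, given all the other colors. Therefore
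$$|\Omega_U|\ge(1-1/s)^\Delta N\ge e^{-2r}N.$$
So the logarithm of the number of states grows by at most $\ln k+2r\le\ln s+3r$.

The entropy grows by at least $\ln s$. Indeed, the old color of $v$ was deterministic, and the new one is conditionally uniform on at least $s$ colors. ∎

Let $\Phi_t$ be the expected deficit of the law of $f_t$ given $U_t$, so that $\Phi_0=0$. Since $U_{t+1}$ is a function of $(U_t,\sigma(t+1))$, conditioning $f_{t+1}$ on this pair instead can only raise the expected deficit. Apply Theorem 13 to the choices $\sigma(t+1)\notin U_t$, and Lemma 14 to the others. With $\gamma=1-1/(C_0n)$, we obtain
$$\Phi_{t+1}\le\gamma\Phi_t+3r(1-1/n)^t.$$
As $\gamma-(1-1/n)\ge1/(2n)$, summing the geometric series gives $\Phi_t\le6rn\gamma^t$.

Obtain $g$ from $f_t$ by updating each vertex of $U_t$ once, in a fixed order. Then $g$ is proper. Since $\mathrm E|U_t|\le n\gamma^t$, Lemma 14 and convexity show that the law $\omega$ of $g$ has $D(\omega\|\pi)\le9rn\gamma^t$.

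Now apply the entropy inequality $\mathrm E_\omega F\le D(\omega\|\pi)+\ln\mathrm E_\pi e^F$ together with Theorem 1. This yields
$$\mathrm E\,B_{\delta/2}(g)\le512\,r\delta^{-3}n\left(9r\gamma^t+\frac{4\ln k}{\sqrt a}\right).$$

Finally, $\sum_v|A(f_t,v)-A(g,v)|\le\Delta|U_t|$. So the two counts differ by more than $\delta a_v/2$ at no more than $2r|U_t|/\delta$ vertices. Hence
$$\mathrm E B_\delta(f_t)\le\mathrm E B_{\delta/2}(g)+2rn\gamma^t/\delta.$$
Since $a\ge k/r$ and $\gamma^t\le e^{-t/(C_0n)}$, the theorem follows. ∎

### 6.2 Proof of Theorem 4

Because $f_0$ is arbitrary, it suffices to prove the bound at one time $T=C_1n$, where the integer $C_1$ depends only on $\epsilon$ and $\delta$. For later times $t$, condition on $f_{t-T}$.

**A reference process.** Fix the schedule $\sigma$. Start from $I\sim\mu$, and at time $t$ resample the occupation of $\sigma(t)$ according to (2). This is a bit process, and its current set has law $\mu$ at all times.

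Let $I^1_t,\dots,I^k_t$ be the current sets in its rounded product, and put
$$Y_t(v)=\{c:v\in I^c_t\},\qquad L_t(v)=\{c:I^c_t\cap\Gamma(v)=\emptyset\}.$$
Apply Lemma 11 to the indicator that the set at time $t$ misses $\Gamma(v)$. For every schedule, and so also for a random one,
$$\mathrm E|L_t(v)|=a_v,\qquad \operatorname{Var}|L_t(v)|\le2a_v. \tag{11}$$

**The mean.** Run Glauber dynamics with the same random schedule. Measure its disagreement with the reference process at $w$ by
$$X_t(w)=\max\bigl\{|Y_t(w)\setminus\{f_t(w)\}|,\ \mathbf 1[f_t(w)\notin Y_t(w)]\bigr\}.$$
Fix $v$. Write $S=[k]\setminus f_t(\Gamma(v))$ and $L=L_t(v)$. Then
$$\max\{|S\setminus L|,|L\setminus S|\}\le\sum_{w\in\Gamma(v)}X_t(w). \tag{12}$$

Suppose $\sigma(t+1)=v$. The rounded vector has sum $m=|L|/a_v$, and the leader $J$ equals each $c\in L$ with probability $1/\max\{|L|,a_v\}$. Couple $J$ maximally with $f_{t+1}(v)$, which is uniform on $S$. They differ with probability
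$$1-\frac{|S\cap L|}{\max\{|S|,|L|,a_v\}}\le\frac{\max\{|S\setminus L|,|L\setminus S|\}}{a_v}+(1-m)_+ .$$
Also $X_{t+1}(v)\le\mathbf 1[J\ne f_{t+1}(v)]+|Y_{t+1}(v)\setminus\{J\}|$. By (3) and (12), the conditional mean of $X_{t+1}(v)$ is at most
$$\frac1{a_v}\sum_{w\in\Gamma(v)}X_t(w)+|m-1| .$$

Let $z_t=\max_v\mathrm E X_t(v)$. Then $z_0\le2$, because $\mathrm E|Y_0(v)|=1$. By (11), $\mathrm E|m-1|\le\sqrt{2/a}$. Since $\Delta/a_v\le1-1/r$, we obtain
$$z_{t+1}\le\Bigl(1-\frac1{rn}\Bigr)z_t+\frac{\sqrt{2/a}}n,\qquad\text{so}\qquad z_T\le2e^{-C_1/r}+r\sqrt{2/a}.$$
For large $C_1$ and $k$, this is at most $\delta/2$. Then (11) and (12) give
$$|\mathrm E A(f_T,v)-a_v|\le\Delta z_T\le\delta a_v/2. \tag{13}$$

**Concentration.** For any map $g:V\to[k]$, let $F_t(g)$ be the expected number of colors available at $v$ after $T-t$ steps from $g$. Let $\ell_t(u)$ be the largest change in $F_t$ caused by changing the color of $u$ alone. Then $\ell_T\le\mathbf 1_{\Gamma(v)}$.

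Changing the color of $u$ moves the update distribution at a neighbor by at most $1/s$ in total variation. It does not affect the update distribution anywhere else. Coupling one step therefore gives
$$\ell_{t-1}(u)\le\ell_t(u)+\frac1{ns}\sum_{w\in\Gamma(u)}\ell_t(w).$$
With $\Lambda=e^{rC_1}$, it follows that $\max_u\ell_t(u)\le\Lambda$ and $\sum_u\ell_t(u)\le\Lambda\Delta$ for all $t\le T$.

The increment of the martingale $F_t(f_t)$ is $F_t(f_t)-F_t(f_{t-1})$ minus its conditional mean. This difference has absolute value at most $\ell_t(\sigma(t))$. So the increments are bounded by $2\Lambda$, and their conditional variances sum to at most $C_1\Lambda^2\Delta$. Freedman's inequality [9] gives
$$\Pr\bigl(|A(f_T,v)-\mathrm E A(f_T,v)|\ge y\bigr)\le2\exp\left(-\frac{y^2}{2C_1\Lambda^2\Delta+4\Lambda y/3}\right).$$
Take $y=\delta k/(2r)\le\delta a_v/2$. The right side is at most $e^{-k/C}$ once $C$ is large and $k\ge C$. Together with (13), this proves the theorem. ∎

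## 7. THE THREE EXAMPLES

Assume (R1). The three values from the introduction can be read off from the definition of $a_v$.

In a tree, conditioned on $v\notin I$, the neighbors of $v$ are occupied independently, each with probability $1/(k-1)$. Hence
$$a_v=1+(k-1)\left(1-\frac1{k-1}\right)^{d(v)}\approx ke^{-d(v)/k}.$$

In $K_{\Delta+1}$, at most one neighbor is occupied, so $a_v=k-\Delta$.

In $K_{\Delta,\Delta}$, uniqueness and symmetry make all fugacities equal, and $Z=2(1+\lambda)^\Delta-1$. Therefore
$$a\bigl(2-(1-1/a)^\Delta\bigr)=k.$$
We have $e^{-\Delta/(a-1)}\le(1-1/a)^\Delta\le e^{-\Delta/a}$, and the left side of (1) has derivative at least $1$. It follows that $x-1\le a\le x$.

By Lemma 6, the clique gives the smallest possible value, and the tree gives asymptotically the smallest among triangle-free graphs. The third example is the opposite extreme. The proof is a variant, for unequal fugacities, of the occupancy method of Davies, Jenssen, Perkins and Roberts [5].

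**PROPOSITION 15.** *Let $G$ be $\Delta$-regular, with $\Delta\ge1$ and $k\ge\Delta+2$. The harmonic mean of the numbers $a_v-1$ is at most the root $x$ of (1).*

**PROOF.** Let $N=|I\cap\Gamma(v)|$ and $\Lambda_v=\sum_{w\in\Gamma(v)}\lambda_w$. Deleting one occupied neighbor shows that
$$(j+1)\,\mu(N=j+1)\le\Lambda_v\,\mu(N=j).$$
So the likelihood ratio of $N$ to a Poisson variable of mean $\Lambda_v$ is nonincreasing. Hence $\mathrm E(N\mid N\ge1)\le1/G_0(\Lambda_v)$, where
$$G_0(z)=\frac{1-e^{-z}}z=\int_0^1e^{-zu}\,du.$$
Since $\mathrm E N=\Delta/k$, we obtain
$$k\lambda_v\ge k\theta_v=\frac1{\mu(N=0)}\ge\frac1{1-(\Delta/k)\,G_0(\Lambda_v)}.$$
The right side is convex in $\Lambda_v$, because $G_0$ is convex and $(\Delta/k)G_0<1$.

Let $y$ be the harmonic mean in question. The average of $\lambda_v$ is $1/y$, and by regularity the average of $\Lambda_v$ is $\Delta/y$. Jensen's inequality gives $y\le k-\Delta G_0(\Delta/y)$. This says that $y(2-e^{-\Delta/y})\le k$, so $y\le x$. ∎
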